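# Ensemble Collapse in Interacting Particle Systems for Linear Quadratic RL

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many particles are needed by the dual ensemble Kalman filter (EnKF), a continuous-time interacting particle algorithm for linear quadratic Gaussian control. The algorithm inverts the empirical covariance, so it breaks down if that matrix becomes singular. A necessary and sufficient condition for avoiding this collapse is obtained. If the noise has a component outside the range of the control matrix, every finite ensemble eventually collapses, and the published $1/N$ bound on the mean square error of the Riccati estimate fails. The exact exponential rate of the collapse probability is found.

The main result is that the ensemble size needed to survive a horizon $T$ is $1+J_T$, where $J_T$ is the optimal cost. This holds up to factors polynomial in the dimension, the horizon, and the norms of the data and of certain inverses. On a canonical-form benchmark with isotropic noise, over horizons superlinear and subexponential in the dimension $d$, the critical size is $(3.2099\ldots)^{d+o(d)}$. The lower bounds apply to every time-invariant affine interaction that is exact in the mean-field limit.

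## 1 Introduction

The subject of this paper is a limit on the use of interacting particle systems in reinforcement learning (RL). The model is the linear stochastic differential equation (SDE)

$$dX_t=(AX_t+BU_t)\,dt+\sigma\,dW_t,\qquad X_t\in\mathbb R^d, \tag{1}$$

where $U$ is the control and $W$ is a standard Brownian motion (B.M.).

Joshi et al. (2024), building on Joshi et al. (2022), solve the linear quadratic Gaussian (LQG) problem for (1) by coupling $N$ simulations. The inverse $P_t^{(N)}$ of the empirical covariance estimates the solution $P_t$ of the differential Riccati equation (DRE). Their Theorem 4 asserts that, for $N\ge d+1$,

$$\mathsf E\|P^{(N)}_t-P_t\|_F^2\le \text{const}/N,\qquad 0\le t\le T, \tag{2}$$

with a time-independent constant. Two advantages over path integral control are also put forward: no relation between noise and control cost is needed, and the curse of dimensionality is avoided. The results below show how far these three statements can hold.

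**Particle system studied in this paper.** For the particles and the DRE, $t$ denotes time-to-go. The particles evolve as

$$dY^i_t=\underbrace{-AY^i_t\,dt+B\,d\eta^i_t+\sigma\,dW^i_t}_{\text{simulator}}-\underbrace{\big[F(\Omega_t)(Y^i_t-h_t)+F_0(\Omega_t)h_t\big]dt}_{\text{interaction}},\qquad 1\le i\le N. \tag{3}$$

Here $h_t$ is the empirical mean and $\Omega_t=\frac1{N-1}\sum_i(Y^i_t-h_t)(Y^i_t-h_t)^\top$. The estimate is $P_t^{(N)}=\Omega_t^{-1}$.

The DRE does not involve $\sigma$, so the interaction has to cancel the simulator noise. It removes that noise from the drift of $\Omega_t$ but leaves it in the fluctuations. These fluctuations can make $\Omega_t$ singular, an event referred to as *collapse*.

**Contributions:** The results concern interactions (3) that are exact in the mean-field limit (Definition 2), and the dual EnKF is one of them.

**(i)** The exact threshold on $N$ for ruling out collapse is found (Theorem 1). It is finite only when $\operatorname{range}\sigma\subseteq\operatorname{range}B$. Below the threshold, (2) is false.

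**(ii)** When the range condition fails, the exponential rate in $N$ of the collapse probability is given by a variational formula (Theorem 2).

**(iii)** Up to polynomial factors, survival requires as many particles as the optimal cost. That many also suffice for the dual EnKF to be accurate with high probability (Theorem 3).

**(iv)** For the canonical-form benchmark of Joshi et al. (2024), with the noise made isotropic and a long enough horizon, the required ensemble is exponential in $d$. The base is determined exactly (Corollary 1).

## 2 Problem formulation

**Notation:** $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, $|z|_M^2:=z^\top Mz$, $M^+$ is the pseudo-inverse, and $\mathbb I$ is the identity.

The objective is to minimize

$$\tfrac12\,\mathsf E\Big[\int_0^T\big(|X_t|_Q^2+|U_t|_R^2\big)dt+|X_T|_G^2\Big].$$

Set $D:=BR^{-1}B^\top$ and $\Sigma:=\sigma\sigma^\top$. The assumption of Joshi et al. (2024) is in force throughout.

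**Assumption 1.** $(A,B)$ is controllable, $Q,R,G\succ0$, and $N\ge d+1$.

**Definition 1 (Matched noise).** The noise is *matched* if $\operatorname{range}\sigma\subseteq\operatorname{range}B$, and *unmatched* otherwise.

### 2.1 Riccati equation and the optimal cost

The DRE is $\dot P=A^\top P+PA+Q-PDP$ with $P_0=G$. Its inverse $S_t:=P_t^{-1}$ solves

$$\dot S=\operatorname{Ricc}(S):=-AS-SA^\top-SQS+D,\qquad S_0=G^{-1}.$$

The optimal cost from $X_0=0$ is

$$J_T:=\tfrac12\int_0^T\operatorname{Tr}(\Sigma P_t)\,dt .$$

### 2.2 Exact designs and the collapse time

In (3), the $Y_0^i$ are i.i.d. $\mathcal N(0,S_0)$. The inputs $\eta^i$ are independent B.M. with a covariance $\Theta\succeq0$. The matrix-valued maps $F,F_0$ are locally Lipschitz on the positive definite matrices. The triple $(\Theta,F,F_0)$ may depend on all data except $G$ and $N$. The total noise covariance of a particle is

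$$\Gamma:=\Sigma+B\Theta B^\top .$$

**Definition 2 (Exact design).** The design is *exact* if, for every $G\succ0$, $S_t$ solves the mean-field covariance equation $\dot S=-(A+F(S))S-S(A+F(S))^\top+\Gamma$. Equivalently,

$$F(\Omega)\Omega+\Omega F(\Omega)^\top=\Omega Q\Omega+\Gamma-D\qquad\text{for all }\Omega\succ0. \tag{4}$$

The dual EnKF is the exact design with

$$\Theta=R^{-1},\qquad F(\Omega)=\tfrac12(\Omega Q+\Sigma\Omega^{-1}),\qquad F_0(\Omega)=\Omega Q,$$

for which $\Gamma=D+\Sigma$.

**Definition 3 (Collapse time).** $\zeta$ is the first time at which $\Omega_t$ is singular. Appendix A shows that (3) has a unique solution on $[0,\zeta)$.

## 3 Collapse of the interacting particle system

### 3.1 Threshold for collapse

**Theorem 1.** Consider an exact design. If

$$(N-1)D\succeq(d+1)\Gamma, \tag{5}$$

then $\zeta=\infty$ almost surely. Otherwise, for every $T>0$,

$$\mathsf P(\zeta\le T)>0\qquad\text{and}\qquad\int_0^T\mathsf E\big[\|P_t^{(N)}-P_t\|_F\,\mathbf 1_{\{t<\zeta\}}\big]dt=\infty. \tag{6}$$

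*Proof.* See Appendix B. ∎

For the dual EnKF, (5) reads

$$(N-d-2)\,BR^{-1}B^\top\succeq(d+1)\,\sigma\sigma^\top .$$

With unmatched noise, no $N$ satisfies (5). A double integrator with $\sigma=\mathbb I$ is therefore a counterexample to (2) for every $N$. Since (6) involves only times before collapse, no convention for continuing the system afterwards can restore (2).

The proof of (2) in Joshi et al. (2024) appeals to Bishop and Del Moral (2019). In the diffusion invoked there, the same matrix appears in the constant drift and in the martingale. For the dual EnKF these two matrices are $D$ and $D+\Sigma$. The experiments of Joshi et al. (2024) all use matched noise.

### 3.2 Probability of collapse

For a $C^1$ path $v:[0,t]\to\mathbb R^d$, define

$$\ell_s:=|v_s|_D^2+|\dot v_s-A^\top v_s|_{Q^{-1}}^2,\qquad \gamma_s:=\int_s^t|v_r|_\Gamma^2\,dr,$$

$$\mathcal I^\epsilon(v):=\frac12\log\Big(1+\frac{|v_0|_{S_0}^2}{\gamma_0+\epsilon}\Big)+\frac12\int_0^t\frac{\ell_s}{\gamma_s+\epsilon}\,ds,\qquad \mathcal I(v):=\lim_{\epsilon\downarrow0}\mathcal I^\epsilon(v).$$

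Let $\mathcal I_T$ be the infimum of $\mathcal I(v)$ over all $t\le T$ and all such paths with $v_t\neq0$.

**Theorem 2.** Consider an exact design with unmatched noise, and let $T>0$. Then $0<\mathcal I_T<\infty$,

$$\mathsf P(\zeta\le T)\ge e^{-(N-1)\mathcal I_T}\quad\text{for every }N,\qquad\text{and}\qquad \lim_{N\to\infty}\frac1N\log\mathsf P(\zeta\le T)=-\mathcal I_T .$$

Moreover, $\mathsf E[\zeta]\le e^{c'N}$ for a constant $c'$ independent of $N$. In particular, $\zeta<\infty$ almost surely.

*Proof.* See Appendix C. ∎

The last statement concerns the average cost problem. With unmatched noise, the limit $T\to\infty$ cannot be taken at any fixed $N$.

### 3.3 Number of particles

Theorem 2 says that collapse becomes rare once $N$ is large. The main result says how large $N$ must be. Let $L\ge2$ be an upper bound for

$$d,\quad T,\quad \|A\|,\quad \|\Sigma\|,\quad \|D\|,\quad \|D^+\|,\quad \|Q^{\pm1}\|,\quad \|G^{\pm1}\| .$$

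Define the relative error $\Delta_t:=\|P_t^{1/2}\Omega_tP_t^{1/2}-\mathbb I\|_F$.

**Theorem 3.** There is an absolute constant $c$ such that the following hold.

**(a) (Lower bound)** For every exact design,

$$\mathsf P(\zeta>T)\le L^c\,\frac{N}{J_T}.$$

**(b) (Upper bound)** For the dual EnKF and $0<\varepsilon<1$,

$$\mathsf P\Big(\zeta>T\ \text{ and }\ \sup_{t\le T}\Delta_t<\varepsilon\Big)\ge1-L^c\,\frac{1+J_T}{N\varepsilon^2}.$$

*Proof.* See Appendix D. ∎

Both bounds hold model by model, and $L$ contains no measure of controllability. Part (b) shows that the count $N=O(1/\varepsilon^2)$ remains valid in probability on a finite horizon. Part (a) shows that no exact design removes its dependence on $J_T$, even with knowledge of $A$ and $B$.

**Remark 1 (Scope).** The theorems concern the continuous-time system, as does (2). A safeguard that acts only when $\lambda_{\min}(\Omega_t)$ falls below a positive level is triggered before $\zeta$. The lower bounds on the collapse probability thus also apply to the probability that it is triggered. No claim is made about its accuracy afterwards, or about Euler schemes.

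**Remark 2 (Inflation).** One may instead track $\beta S_t$ with $\beta\ge1$. Dividing the particles by $\sqrt\beta$ gives an exact design with noise $\Sigma/\beta$. Unmatched noise still forces collapse, and Theorem 3(a) holds with $\beta N$ in place of $N$.

### 3.4 Comparison to related works

The covariance $\Omega_t$ is a Wishart-type diffusion with a quadratic drift. Table 1 lists the closest results on whether such diffusions become singular.

*Table 1: Boundary behaviour, in the notation of this paper.*

| Work | Setting | Conclusion |
|---|---|---|
| Bishop and Del Moral (2019) | $\Gamma=D$ | no collapse if $N\ge d+2$ |
| Mayerhofer et al. (2011) | drift of linear growth | (5) is sufficient |
| Filipović and Larsson (2016) | affine drift | criterion for reaching the boundary from nearby points |
| This paper | Riccati drift, general $\Gamma$ | (5) is necessary and sufficient; exact rate; critical $N$ |

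The sufficiency part of Theorem 1 is McKean's argument, as used by Bru (1991) and Mayerhofer et al. (2011). The latter ask, in their Section 5, whether the condition is necessary for Wishart diffusions. The proof of necessity given here also applies when $Q=0$. Its local step is of the same kind as Theorem 5.7(iii) of Filipović and Larsson (2016). The martingale behind Theorems 2 and 3(a) combines the Laplace transform calculation for squared Bessel processes (Revuz and Yor, 1999, Ch. XI) with Kalman's duality.

Time-uniform bounds for the filtering EnKF, such as those of Del Moral et al. (2026), concern systems in which no noise has to be cancelled. Tsiamis et al. (2022) and Zeng et al. (2023) prove exponential lower bounds for learning to control from a trajectory, and the former also exhibit exponentially large Riccati solutions. Those are statistical bounds for specially constructed families. Theorem 3 is a two-sided result, for every model, on the survival of the particle system.

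### 3.5 Comparison to path integral control

Path integral control assumes $\Sigma=\lambda D$ for some $\lambda>0$ (Kappen, 2005). By Theorem 1, the dual EnKF relaxes this relation but does not eliminate it. Some finite ensemble is free of collapse exactly when $\Sigma\preceq\lambda D$ for some $\lambda$.

In that case, (16) below gives $J_T\le\lambda L^c$, so the ensemble size in Theorem 3(b) is polynomial in $\lambda$ and $L$. This is consistent with the polynomial bounds of Joshi et al. (2026) for a different particle system, whose randomness enters through the control. The next section shows that unmatched noise can make the ensemble size exponential.

## 4 A benchmark example

The following system is from Appendix E.2 of Joshi et al. (2024):

$$A=\begin{bmatrix}0&1&&\\&\ddots&\ddots&\\&&0&1\\a_1&a_2&\cdots&a_d\end{bmatrix},\qquad B=e_d,\qquad Q=G=\mathbb I,\qquad R=1. \tag{7}$$

There the $a_j$ are i.i.d. standard normal. Here $a$ is any vector with $|a|\le d$, which covers that choice with probability at least $1-1/d$. Let $\kappa=0.9159\ldots$ be Catalan's constant and set

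$$\Lambda:=e^{4\kappa/\pi}=3.2099\ldots$$

**Proposition 1.** For (7) with $d\ge2$ and $|a|\le d$, and for every $t>0$,

$$\frac{e^{-d^2/t}}{20d^3}\,\Lambda^d\le\operatorname{Tr}P_t\le14d^4\Lambda^d .$$

*Proof.* See Appendix E. ∎

An infinite-horizon counterpart for a pure chain of integrators is contained in the sharp Kolmogorov-type inequalities of Kalyabin (2004). The version above is uniform in $a$ and holds at finite horizons.

**Corollary 1.** Consider (7) with $|a|\le d$ and $\sigma=\sigma_0\mathbb I$. Fix $\sigma_0>0$ and $\delta,\varepsilon\in(0,1)$. Let $d\to\infty$ with $T/d\to\infty$ and $\log T=o(d)$.

**(a)** If $N\le(\Lambda-\delta)^d$, every exact design collapses by time $T$ with probability tending to one.

**(b)** If $N\ge(\Lambda+\delta)^d$, the dual EnKF satisfies $\zeta>T$ and $\sup_{t\le T}\Delta_t<\varepsilon$ with probability tending to one.

*Proof.* Integrate the lower bound of Proposition 1 over $[T/2,T]$ and the upper bound over $[0,T]$. This gives $J_T=\Lambda^{d+o(d)}$. Now apply Theorem 3 with $L=e^{o(d)}$. ∎

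With the noise $\sigma=0.1B$ of the original experiment, $N\ge1+1.01(d+1)$ particles never collapse. With $\sigma=0.1\,\mathbb I$, the critical size for the horizon $T=d^2$ is $\Lambda^{d+o(d)}$.

## Appendix A. Dynamics of the empirical covariance

Put $n:=N-1$. Let $O$ be an $N\times n$ matrix whose columns are orthonormal and orthogonal to $(1,\dots,1)^\top$. Define $Z:=n^{-1/2}[Y^1\cdots Y^N]\,O$. Then $\Omega=ZZ^\top$, the columns of $Z_0$ are i.i.d. $\mathcal N(0,S_0/n)$, and

$$dZ=-(A+F(\Omega))Z\,dt+n^{-1/2}\Gamma^{1/2}dV, \tag{8}$$

where $V$ is a standard $d\times n$ B.M.

Since $n\ge d$, $Z_0$ has full rank almost surely. Equation (8) has a unique maximal solution among matrices of full rank; call its lifetime $\zeta$. The mean $h$ solves a linear SDE on the same interval. By Itô's rule and (4),

$$d\Omega=\operatorname{Ricc}(\Omega)\,dt+dM,\qquad dM=n^{-1/2}\big(\Gamma^{1/2}dV\,Z^\top+Z\,dV^\top\Gamma^{1/2}\big). \tag{9}$$

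For symmetric $H$, direct calculation gives

$$
\begin{aligned}
(\operatorname{Tr}H\,dM)^2&=\tfrac4n\operatorname{Tr}(H\Omega H\Gamma)\,dt,\\
\operatorname{Tr}(H\,dM\,H\,dM)&=\tfrac2n\big[\operatorname{Tr}(H\Omega)\operatorname{Tr}(H\Gamma)+\operatorname{Tr}(H\Omega H\Gamma)\big]dt .
\end{aligned} \tag{10}
$$

It follows that $\log(1+\operatorname{Tr}\Omega)$ has drift at most $K$ and quadratic variation rate at most $K/n$, with $K$ independent of $n$. On $\{\zeta<\infty\}$, the path of $\Omega$ is therefore bounded, and by (9) it has a limit $\Omega_\zeta$. This limit is singular, since otherwise $Z$ would stay in a compact set of full-rank matrices. Thus $\zeta$ agrees with Definition 3.

## Appendix B. Proof of Theorem 1

From (9) and (10),

$$d\log\det\Omega=\Big[\operatorname{Tr}\big(\Omega^{-1}(D-\tfrac{d+1}n\Gamma)\big)-\operatorname{Tr}(2A+Q\Omega)\Big]dt+dm, \tag{11}$$

where $m$ is a local martingale with $d\langle m\rangle=\frac4n\operatorname{Tr}(\Gamma\Omega^{-1})\,dt$.

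### B.1 Sufficiency

Suppose (5) holds and $\zeta<\infty$. The drift in (11) is then bounded below along the path, while $\log\det\Omega_t\to-\infty$ as $t\uparrow\zeta$. Hence $m_t\to-\infty$. This has probability zero, because $m$ is a time-changed B.M.

### B.2 Necessity

Suppose (5) fails. Choose $u$ with $u^\top\Gamma u=1$ and $n\,u^\top Du<d+1$. Condition on $Z_0$ and define

$$Z(s):=(\mathbb I-s\Gamma uu^\top)Z_0,\qquad \Omega_*:=Z(1)Z(1)^\top .$$

The matrix $Z(s)$ has full rank for $0\le s<1$. The kernel of $\Omega_*$ is spanned by $u$, so its adjugate is a positive multiple of $uu^\top$.

**Collapse near $\Omega_*$.** By (11), the drift of $(\det\Omega)^q$ is

$$q(\det\Omega)^{q-1}\Big[\operatorname{Tr}\big(\operatorname{adj}(\Omega)(D-\tfrac{d+1-2q}{n}\Gamma)\big)-\det\Omega\,\operatorname{Tr}(2A+Q\Omega)\Big].$$

For small $q\in(0,1)$, the bracket is negative at $\Omega_*$. Choose a Frobenius ball of radius $r$ about $\Omega_*$ on which $\det\Omega\le1$ and the bracket stays below a negative constant.

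The drift of $\|\Omega-\Omega_*\|_F^2$ is bounded on this ball. For large $K'$, the function

$$\psi(\Omega):=\|\Omega-\Omega_*\|_F^2+K'(\det\Omega)^q$$

therefore has drift at most $-1$ at positive definite points of the ball.

Start the process at such a point $\Omega'$, and let $\tau$ be its exit time from the ball. Localization and Fatou's lemma give

$$r^2\,\mathsf P(\tau<\zeta)+\mathsf E[\tau\wedge\zeta]\le\psi(\Omega').$$

Hence $\mathsf P(\zeta>T/2)\le(r^{-2}+2/T)\,\psi(\Omega')$. This is less than $1/2$ for all positive definite $\Omega'$ in some open neighbourhood $\mathcal U$ of $\Omega_*$.

**Reaching $\mathcal U$.** Fix $s<1$ with $Z(s)Z(s)^\top\in\mathcal U$. Choose $\rho>0$ so small that:

- the closed $\rho$-neighbourhood of the segment $Z([0,s])$ consists of full-rank matrices;
- $Z'Z'^\top\in\mathcal U$ whenever $\|Z'-Z(s)\|_F\le\rho$.

On that neighbourhood, the drift in (8) is bounded by some $K''$. Take $t_0<\min(T/2,\rho/(2K''))$.

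The columns of $\Gamma uu^\top Z_0$ lie in the range of $\Gamma$. With positive probability, $n^{-1/2}\Gamma^{1/2}V_t$ therefore stays within $\rho/2$ of $-(st/t_0)\Gamma uu^\top Z_0$ on $[0,t_0]$. On this event $Z_t$ stays within $\rho$ of $Z(st/t_0)$, so $\Omega_{t_0}\in\mathcal U$. The Markov property gives $\mathsf P(\zeta\le T)>0$.

### B.3 Infinite error

On $\{\zeta\le T\}$, one has $\int_0^\zeta\operatorname{Tr}\Omega_t^{-1}dt=\infty$ almost surely. Otherwise both terms of (11) would have finite limits at $\zeta$. This event has positive probability and $P_t$ is bounded on $[0,T]$, so (6) follows by Tonelli's theorem. ∎

## Appendix C. Proof of Theorem 2

### C.1 An exponential martingale

Fix a $C^1$ path $v$ on $[0,t]$. Set

$$x_s:=v_s^\top\Omega_sv_s,\qquad p_s:=\big|\Omega_sv_s-Q^{-1}(\dot v_s-A^\top v_s)\big|_Q^2 .$$

Completing the square in (9) gives

$$dx_s=(\ell_s-p_s)\,ds+v_s^\top dM_s\,v_s,\qquad d\langle x\rangle_s=\tfrac4n\,x_s|v_s|_\Gamma^2\,ds. \tag{12}$$

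For $\epsilon>0$ and $s\le t\wedge\zeta$, define

$$\mathcal E_s:=\exp\Big(-\frac n2\Big[\frac{x_s}{\gamma_s+\epsilon}+\int_s^t\frac{\ell_r\,dr}{\gamma_r+\epsilon}+\int_0^s\frac{p_r\,dr}{\gamma_r+\epsilon}\Big]\Big).$$

The drift of the exponent is $-\frac n2x_s|v_s|_\Gamma^2(\gamma_s+\epsilon)^{-2}$. This is minus one half of its quadratic variation rate. So $\mathcal E$ is a local martingale, and it is bounded by one.

The variable $nx_0$ has the law of $|v_0|^2_{S_0}\chi^2_n$. Therefore

$$\mathsf E[\mathcal E_{t\wedge\zeta}]=\mathsf E[\mathcal E_0]=e^{-n\mathcal I^\epsilon(v)}. \tag{13}$$

**Lemma 1.** If $v_t\ne0$, then $\mathsf P(\zeta\le t)\ge e^{-n\mathcal I(v)}$. If also $v_0=0$, the same bound holds from every deterministic $Z_0$ of full rank.

*Proof.* By (13),

$$e^{-n\mathcal I^\epsilon(v)}\le\mathsf P(\zeta\le t)+\mathsf E\big[e^{-nx_t/(2\epsilon)}\mathbf 1_{\{\zeta>t\}}\big].$$

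On $\{\zeta>t\}$ one has $x_t>0$, so the last term vanishes as $\epsilon\downarrow0$. If $v_0=0$, then $\mathcal E_0$ does not depend on $Z_0$. ∎

Lemma 1 gives $\mathsf P(\zeta\le T)\ge e^{-n\mathcal I_T}$.

### C.2 Finiteness and positivity of the rate

Since the noise is unmatched, there is $u$ with $Du=0$ and $u^\top\Gamma u>0$. Take $v_s=\chi(s)e^{(s-T)A^\top}u$ on $[0,T]$, where $\chi$ is smooth, $\chi(0)=0$, and $\chi=1$ near $T$.

Then $\ell_s=O((T-s)^2)$, while $\gamma_s$ is at least a positive multiple of $T-s$. Hence $\mathcal I_T\le\mathcal I(v)<\infty$.

Use this path with $T=1$ and put $c':=\mathcal I(v)$. Lemma 1 and the Markov property give $\mathsf P(\zeta>k)\le(1-e^{-nc'})^k$ for integers $k\ge0$. Thus $\mathsf E[\zeta]\le e^{nc'}$.

Lemma 2 below, whose proof is independent of this appendix, shows that $\mathsf P(\zeta\le T)\to0$ as $n\to\infty$. Together with Lemma 1, this forces $\mathcal I_T>0$.

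### C.3 The matching upper bound

Fix $\alpha<\mathcal I_T$ and write $\bar\Omega:=\Omega_{\cdot\wedge\zeta}$.

**Exponential tightness.** Apply a chi-square tail bound to $\operatorname{Tr}\Omega_0$, and the exponential martingale inequality to $\log(1+\operatorname{Tr}\Omega)$. This gives a level that $\operatorname{Tr}\bar\Omega$ exceeds on $[0,T]$ with probability $O(e^{-n\alpha})$.

Below that level, the drift in (9) is bounded. Each entry of $\sqrt n\,M$ is also a B.M. run with a Lipschitz clock, uniformly in $n$. The $1/3$-Hölder norm of a B.M. on a bounded interval has a Gaussian tail. By Arzelà–Ascoli, there is a compact set $\mathcal K$ of continuous symmetric-matrix paths with $\mathsf P(\bar\Omega\notin\mathcal K)=O(e^{-n\alpha})$.

**Local estimate.** Let $(t,\omega)$ belong to the compact set

$$\mathcal C:=\{(t,\omega)\in[0,T]\times\mathcal K:\det\omega_t=0\}.$$

Let $v_t$ be a unit null vector of $\omega_t$, and solve $\dot v_s=(A^\top+Q\omega_s)v_s$ on $[0,t]$. Then $p_s=|(\Omega_s-\omega_s)v_s|_Q^2$. Since $\mathcal I(v)\ge\mathcal I_T$, there is $\epsilon>0$ with $\mathcal I^\epsilon(v)>\alpha$. This includes the case $t=0$, where $\mathcal I(v)=\infty$.

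Consider the event

$$\Big\{|\zeta-t|<r,\quad \sup_{s\le T}\|\bar\Omega_s-\omega_s\|<r\Big\}.$$

On it, each of the three terms in the bracket defining $\mathcal E_{t\wedge\zeta}$ has a deterministic bound that is independent of $n$ and tends to zero with $r$. By (13), the event has probability at most $e^{-n\alpha}$ once $r$ is small.

Finitely many such neighbourhoods cover $\mathcal C$. Hence $\mathsf P(\zeta\le T)=O(e^{-n\alpha})$. Letting $\alpha\uparrow\mathcal I_T$ completes the proof. ∎

## Appendix D. Proof of Theorem 3

In this appendix, $x\lesssim y$ means $x\le L^cy$ for an absolute constant $c$.

### D.1 Obtaining the upper bound

**Lemma 2.** For an exact design and $0<\varepsilon<1$, let $\tau:=\inf\{t:\Delta_t\ge\varepsilon\}$. Then $\tau\le\zeta$, and

$$\mathsf P(\tau\le T)\le\frac{d+1}{n\varepsilon^2}\Big(d+4\int_0^T\operatorname{Tr}(\Gamma P_t)\,dt\Big). \tag{14}$$

*Proof.* A singular $\Omega_t$ has $\Delta_t\ge1$, so $\tau\le\zeta$. Put $E:=\Omega-S$. Then $\Delta^2=\operatorname{Tr}(PEPE)$ and

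$$dE=-\big[(A+SQ)E+E(A+SQ)^\top+EQE\big]dt+dM.$$

Differentiate $\Delta^2$ using the DRE. The terms containing $A$ cancel, and the drift is

$$-2\operatorname{Tr}(QEP\Omega PE)-2\operatorname{Tr}(PDP\,EPE)+\tfrac2n\big[\operatorname{Tr}(P\Omega)\operatorname{Tr}(P\Gamma)+\operatorname{Tr}(P\Omega P\Gamma)\big]. \tag{15}$$

The first two terms are nonpositive. Before $\tau$ one has $\Omega\preceq2S$, so the last term is at most $\frac{4(d+1)}n\operatorname{Tr}(\Gamma P)$. The Wishart variance formula gives $\mathsf E\Delta_0^2=d(d+1)/n$. Markov's inequality for $\Delta^2_{T\wedge\tau}$ now proves (14). ∎

The largest eigenvalue $\nu$ of $S_t$ satisfies $\dot\nu\le2L\nu-\nu^2/L+L$ almost everywhere. Hence $\|S_t\|\le3L^2$. Differentiating $\log\det S_t$ then gives

$$\int_0^T\operatorname{Tr}(DP_t)\,dt=\log\frac{\det S_T}{\det S_0}+\int_0^T\operatorname{Tr}(2A+QS_t)\,dt\lesssim1. \tag{16}$$

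Part (b) follows from (14) and (16) with $\Gamma=D+\Sigma$.

### D.2 An inequality for exponential polynomials

The next lemma is a finite-interval form of the $L^2$ Markov inequality for Müntz systems (compare Borwein et al., 1994).

**Lemma 3.** Let $f$ solve a homogeneous scalar linear ODE of order $k$ with constant coefficients, whose characteristic roots have modulus at most $\rho$. Put $\mu:=2\rho+50k^2$. Then, for $0<r\le1$,

$$|f(0)|^2+r^2|f'(0)|^2\le\frac{2(6k\mu)^3}{r}\int_0^r|f(s)|^2ds .$$

*Proof.* By scaling, take $r=1$. As $f$ ranges over the complex solutions, the functions $g=e^{-\mu s}f$ form a $k$-dimensional subspace of $L^2(0,\infty)$. Differentiation $\partial$ preserves this subspace, and its eigenvalues lie within $\mu/2$ of $-\mu$.

Integration by parts gives $-\langle(\partial+\partial^*)g,g\rangle=|g(0)|^2$. Thus $-(\partial+\partial^*)$ is positive semidefinite with trace at most $3k\mu$, and

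$$|g(0)|^2\le3k\mu\|g\|^2 .$$

In a Schur basis, the strictly triangular part of $\partial$ has norm at most $\|\partial+\partial^*\|_F\le3k\mu$. Hence $\|\partial+\mu\|\le6k\mu$. Duhamel's expansion in the strictly triangular part terminates, so

$$\|e^{\partial}\|\le e^{-\mu/2}\sum_{j<k}\frac{(3k\mu)^j}{j!}\le(12k)^ke^{-\mu/4}\le e^{-1/2}.$$

Since $e^\partial$ is the unit shift, $\int_1^\infty|g|^2\le\frac12\|g\|^2$. Therefore $\|g\|^2\le2\int_0^1|f|^2$. The claim follows from $f(0)=g(0)$ and $f'(0)=((\partial+\mu)g)(0)$. ∎

### D.3 Obtaining the lower bound

It may be assumed that $J_T\ge L^{c_0}$ for a large absolute constant $c_0$, since otherwise (a) is trivial. By Lemma 1, $\mathsf P(\zeta>T)\le n\mathcal I_T$. It therefore suffices to construct an admissible path with $\mathcal I\lesssim1/J_T$.

**Step 1: a thin direction.** Choose $t\le T$ with $\operatorname{Tr}(\Sigma P_t)\ge2J_T/T$. There is a vector $u$ with

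$$|\sigma^\top u|=1,\qquad \lambda:=u^\top S_tu\le\frac{dT}{2J_T}\lesssim\frac1{J_T}.$$

The DRE gives $\|P_s\|\le e^{2Ls}(L+Ls)$, which is $\lesssim1$ for $s\le\delta:=1/L$. For large $c_0$, this forces $t>\delta$.

**Step 2: the dual trajectory.** Solve $\dot v=(A^\top+QS_s)v$ with $v_t=u$, and set $y:=Sv$. Then

$$\dot v=A^\top v+Qy,\qquad \dot y=Dv-Ay. \tag{17}$$

With $f:=(D^{1/2}v,\,Q^{1/2}y)$, one has $\ell=|f|^2=\frac d{ds}(v^\top y)$. Consequently

$$|v_0|_{S_0}^2+\int_0^t|f_s|^2ds=\lambda. \tag{18}$$

System (17) has constant coefficients, order $2d$, and norm at most $2L$. By Cayley–Hamilton, Lemma 3 applies to every linear function of $(v,y)$, in either direction of time.

Every $s\in[0,t]$ is an endpoint of an interval of length $\delta/2$ inside $[0,t]$. Apply the lemma on such intervals to the components of $f$. Apply it also backward from $t$ to the components of $\sigma^\top v$. This gives

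$$|f_s|+|\dot f_s|\lesssim\sqrt\lambda\quad(0\le s\le t),\qquad\quad \int_{t-r}^t|\sigma^\top v_s|^2ds\gtrsim r\quad(0<r\le\delta). \tag{19}$$

**Step 3: correcting the endpoint.** Because $\gamma_t=0$, the path must be adjusted so that its running cost vanishes at $t$. Choose a smooth $\phi$, equal to zero on $[0,t-\delta]$, with

$$\phi_t=D^+Du,\qquad \dot\phi_t=A^\top\phi_t+Qy_t .$$

By (19), both vectors have norm $\lesssim\sqrt\lambda$. A cutoff times an affine function therefore achieves $\|\phi\|_{C^2}\lesssim\sqrt\lambda$.

Let $\tilde v:=v-\phi$, and let $\tilde\ell,\tilde\gamma$ be the quantities of Section 3.2 for this path. The vector

$$\big(D^{1/2}\tilde v,\ Q^{-1/2}(\dot{\tilde v}-A^\top\tilde v)\big)$$

vanishes at $t$, and by (19) its derivative has norm $\lesssim\sqrt\lambda$. Hence

$$\tilde\ell_s\lesssim\lambda(t-s)^2 .$$

For large $c_0$, the correction $\sigma^\top\phi$ is too small to affect the second bound of (19), or to make $\tilde v_t$ vanish. Since $\Gamma\succeq\Sigma$, the triangle inequality in $L^2$ gives

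$$\tilde\gamma_s\gtrsim\min(t-s,\delta).$$

On $[0,t-\delta]$ the path is unchanged. Using (18),

$$\mathcal I(\tilde v)\lesssim\frac1\delta\Big(|v_0|^2_{S_0}+\int_0^{t-\delta}\ell_s\,ds\Big)+\lambda\int_{t-\delta}^t(t-s)\,ds\lesssim\lambda\lesssim\frac1{J_T}.\qquad∎$$

## Appendix E. Proof of Proposition 1

### E.1 Butterworth polynomials

Let $b(z)=\sum_{j=0}^kb_jz^j$ be the monic polynomial with roots in the open left half-plane such that

$$b(z)b(-z)=1+(-1)^kz^{2k}. \tag{20}$$

Its roots lie on the unit circle, its coefficients are positive, and $|b(i\omega)|^2=1+\omega^{2k}$. For $x>0$, Poisson's formula gives

$$\log|b(x+iy)|=\int_{\mathbb R}\frac{\log|b(i(y+x\omega))|}{\pi(1+\omega^2)}\,d\omega .$$

The function $\log|b(i\omega)|-k\log^+|\omega|$ takes values in $[0,\frac12\log2]$. Against the Cauchy density, $\log^+|\omega|$ integrates to $2\kappa/\pi$ and $\sqrt{|\omega|}$ integrates to $\sqrt2$. Also $\log^+|y+x\omega|\le\sqrt{x|\omega|}$ when $|y|\le1$. Therefore

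$$\Lambda^{k/2}\le b(1)\le\sqrt2\,\Lambda^{k/2},\qquad\quad |b(x+iy)|\le\sqrt2\,e^{k\sqrt{2x}}\quad(x>0,\ |y|\le1). \tag{21}$$

### E.2 Upper bound

Take $k=d$ and fix $l\in\{0,\dots,d-1\}$. Let $w$ solve $b(\partial)w=0$ with $w^{(j)}(0)=\delta_{jl}$ for $j<d$. The Laplace transform of $w^{(j)}$ is

$$\frac{z^{j-l-1}}{b(z)}\sum_{i>l}b_iz^i\quad(j\le l),\qquad\qquad-\frac{z^{j-l-1}}{b(z)}\sum_{i\le l}b_iz^i\quad(l<j\le d).$$

In both cases the numerator is a polynomial of degree less than $d$, whose coefficients have absolute sum at most $b(1)$. On the imaginary axis, the transform is thus bounded by $b(1)\min(1,|\omega|^{-1})$.

Plancherel's theorem gives $\int_0^\infty|w^{(j)}|^2\le b(1)^2$ for $j\le d$. It follows that $\sup|w^{(j)}|^2\le2b(1)^2$ for $j<d$.

The noise-free system, started at $e_{l+1}$, follows $X=(w,\dots,w^{(d-1)})$ under the control $U=w^{(d)}-a^\top X$. Comparing this control with the optimal one,

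$$e_{l+1}^\top P_te_{l+1}\le\int_0^t(|X|^2+U^2)\,ds+|X_t|^2\le(3d+2+2d^3)\,b(1)^2\le14d^3\Lambda^d .$$

Summing over $l$ gives the upper bound.

### E.3 Lower bound

Take $k=d-1$. Let $g(r)=\sum_ie^{z_ir}/b'(z_i)$, where the $z_i$ are the roots of $b$. Its Laplace transform is $1/b$, and by (20), $g^{(2k)}=\pm g$. Three further properties are needed.

**Values at zero.** By (20), as $z\to\infty$,

$$\sum_{j\ge0}g^{(j)}(0)z^{-j-1}=\frac1{b(z)}=(-1)^kz^{-2k}b(-z)+O(z^{-3k}).$$

Hence $|g^{(2k-j)}(0)|=b_{j-1}$ for $1\le j\le d$.

**Integrals.** The transforms of $g$ and $g^{(k-1)}$ are $1/b$ and $z^{k-1}/b$. By Plancherel's theorem, both functions have $L^2(0,\infty)$ norm at most one.

**Decay.** Differentiating (20) gives $|b'(z_i)|^{-1}=|b(-z_i)|/(2k)$. By (21), for every $j\ge0$,

$$|g^{(j)}(t)|\le\sup_{x>0}e^{k\sqrt{2x}-tx}=e^{k^2/(2t)}.$$

Now define a path on $[0,t]$ by its coordinates

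$$v_{s,j}:=(-1)^jg^{(2k-j)}(t-s),\qquad1\le j\le d .$$

Then $\dot v_{s,j}=v_{s,j-1}$ for $j\ge2$. Also $\dot v_{s,1}=\pm g(t-s)$ and $v_{s,d}=\pm g^{(k-1)}(t-s)$. Thus

$$\dot v_s-A^\top v_s=\pm g(t-s)\,e_1-v_{s,d}\,a .$$

The three properties, together with (21), give

$$|v_t|^2\ge\frac{b(1)^2}{d}\ge\frac{\Lambda^{d-1}}d,\qquad\int_0^t\ell_s\,ds\le3+2d^2,\qquad|v_0|^2\le d\,e^{d^2/t}.$$

The completion of the square in (12), applied to $S$ in place of $\Omega$, gives $v_t^\top S_tv_t\le|v_0|^2+\int_0^t\ell_s\,ds$. Therefore

$$\operatorname{Tr}P_t\ge\frac{|v_t|^2}{v_t^\top S_tv_t}\ge\frac{\Lambda^{d-1}}{d\,(3+2d^2+d\,e^{d^2/t})}\ge\frac{e^{-d^2/t}}{20d^3}\,\Lambda^d.\qquad∎$$
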